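# A note on inscribed ellipses and polynomial optimization by Chebyshev grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

By joining any point of the hypercube to a grid node along an explicit inscribed ellipse, we obtain a short, self-contained proof of the Piazzon–Vianello error estimates for optimizing real polynomials of total degree at most $n$ on Chebyshev–Lobatto grids of degree $mn$, for integers $m\ge 2$.

**2020 AMS subject classification:** 41A17, 65K05, 90C26.

**Keywords:** polynomial optimization, hypercube, Chebyshev grids, inscribed ellipses, Riesz lemma.

## 1 Introduction

This note gives an elementary proof of the main result of Piazzon and Vianello [13, Lemma 1 and Proposition 2]. That result bounds the error made when the extrema of a polynomial on the hypercube $K=[-1,1]^d$ are replaced by its extrema on a *Chebyshev grid*.

Throughout, $\mathbb{P}_n^d$ is the space of real polynomials in $d$ variables of total degree at most $n$, where $n\ge1$, and $\|f\|_X=\max_X|f|$. For an integer $s\ge1$, the Chebyshev–Lobatto nodes and the corresponding grid are

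$$\mathcal C_s=\{\cos(j\pi/s):\ 0\le j\le s\}\ ,\qquad X_s=(\mathcal C_s)^d\ .$$

For an integer $m\ge2$ we set

$$\theta=\frac{\pi}{2m}\ ,\qquad \gamma_m=\frac1{\cos\theta}\ ,\qquad \varepsilon_m=\gamma_m-1\ .$$

The estimates in [13] are deduced from the inequality

$$\|p\|_K\le\gamma_m\,\|p\|_{X_{mn}}\ ,\qquad p\in\mathbb P_n^d\ , \tag{1}$$

which makes these grids a *polynomial mesh* in the sense of Calvi and Levenberg [8]. The univariate case goes back to Ehlich and Zeller [10]. Applying it one variable at a time gives the constant $\gamma_m^d$, as in [12, 16]. The substance of (1) is that, for total degree, the constant does not depend on $d$.

The proof of (1) in [13] follows an argument of Bos [4] and is based on the Dubiner distance [9]; see also the account in [2, §2.1]. It quotes the formula for this distance on the hypercube [5, 6]. The part of the formula that is needed reads

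$$|\arccos p(x)-\arccos p(y)|\le n\max_{1\le i\le d}|\arccos x_i-\arccos y_i| \tag{2}$$

for $x,y\in K$ and $p\in\mathbb P_n^d$ with $\|p\|_K\le1$. This inequality carries the whole multivariate difficulty.

We shall use neither (1) nor (2), nor any other quoted inequality. A convex combination (Lemma 1) reduces the problem to the classical lemma of M. Riesz [14], which is the usual tool already for $d=1$. We include a proof of that lemma.

**Proposition 1 (M. Riesz)** *Let $f$ be a real trigonometric polynomial of degree at most $n$, with $|f|\le1$ on $\mathbb R$ and $f(0)=1$. Then*

$$f(\delta)\ge\cos(n\delta)\ ,\qquad 0<\delta<\pi/n\ .$$

**Proof.** Take $0<\phi<\pi-n\delta$ and put

$$g(t)=f(t)\cos\phi-\cos(nt+\phi)\ ,\qquad t_k=\frac{k\pi-\phi}{n}\ ,\quad 0\le k\le 2n\ .$$

Since $|f\cos\phi|<1$, we have $(-1)^{k+1}g(t_k)>0$, so $g$ vanishes in each of the $2n$ intervals $(t_k,t_{k+1})$. It has at most $2n$ zeros in a period, because $e^{int}g(t)$ is a nonzero polynomial of degree at most $2n$ in $e^{it}$. Hence $t=0$ is its only zero in $(t_0,t_1)$. As $0<\delta<t_1$ and $g(t_1)>0$, it follows that $g(\delta)>0$. Now let $\phi\to0$. $\square$

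**Remark 1** Neither this statement nor its proof is new. Counting intersections with a shifted cosine is the classical method for inequalities of Bernstein type; see, e.g., [3, §5.1].

## 2 Optimization on Chebyshev grids via ellipses

The passage from one to $d$ variables rests on the following construction.

**Lemma 1** *Let $s\ge1$ be an integer and $\delta=\pi/(2s)$. For every $x\in K$ there is a curve $r:\mathbb R\to K$, whose components are trigonometric polynomials of degree at most one, such that*

$$r(0)=x\ ,\qquad r(\delta)\in X_s\ .$$

**Proof.** The components can be chosen separately, so let $d=1$. The points $\cos(j\delta)$, $0\le j\le2s$, subdivide $[-1,1]$, and those with even $j$ are the nodes of $\mathcal C_s$. Since $x$ lies between two consecutive points of the subdivision, we can write

$$x=\lambda\cos a+(1-\lambda)\cos b\ ,\qquad 0\le\lambda\le1\ ,\quad b=a\pm\delta\ ,\quad \cos b\in\mathcal C_s\ .$$

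With the same choice of sign, set

$$r(t)=\lambda\cos(a\pm t)+(1-\lambda)\cos b\ . \tag{3}$$

Then $|r(t)|\le1$ for all $t$, $r(0)=x$ and $r(\delta)=\cos b$. $\square$

**Remark 2** The curve $r$ is an ellipse contained in $K$, possibly degenerate. The idea of restricting polynomials to such curves is the *inscribed ellipse method* of Sarantopoulos [15], and convex combinations of inscribed ellipses occur in [7, proof of Proposition 3.3]. In those works the ellipse has a prescribed point and tangent direction, and serves to bound a derivative. Our contribution is the choice (3), in which all coordinates have the same frequency and reach a node at the same time.

We can now prove the estimates of [13], all of which follow from (4) below.

**Proposition 2** *Let $d,n\ge1$ and $m\ge2$ be integers, and $p\in\mathbb P_n^d$. Denote by $p_{max},p_{min}$ the extreme values of $p$ on $K$, by $\tilde p_{max},\tilde p_{min}$ those on $X_{mn}$, and let*

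$$E=\max\{p_{max}-\tilde p_{max},\ \tilde p_{min}-p_{min}\}\ .$$

*Then*

$$E\ \le\ \frac{1-\cos\theta}{2}\,(p_{max}-p_{min})\ \le\ \frac{\varepsilon_m}{2}\,(\tilde p_{max}-\tilde p_{min})\ . \tag{4}$$

*Consequently, the norming inequality (1) holds, as do the relative error bounds*

$$E\le\varepsilon_m\,(p_{max}-p_{min})\ , \tag{5}$$

$$p_{max}-\tilde p_{max}\le\varepsilon_m\,p_{max}\qquad\text{if }\ \|p\|_{X_{mn}}=\tilde p_{max}\ , \tag{6}$$

$$\tilde p_{min}-p_{min}\le\varepsilon_m\,|p_{min}|\qquad\text{if }\ \|p\|_{X_{mn}}=|\tilde p_{min}|\ , \tag{7}$$

*and the enclosures*

$$\begin{gathered}\tilde p_{max}\le p_{max}\le\frac{\gamma_m+1}{2}\,\tilde p_{max}-\frac{\gamma_m-1}{2}\,\tilde p_{min}\ ,\\ \frac{\gamma_m+1}{2}\,\tilde p_{min}-\frac{\gamma_m-1}{2}\,\tilde p_{max}\le p_{min}\le\tilde p_{min}\ .\end{gathered} \tag{8}$$

**Proof.** The inequalities (4) are trivial for constant $p$, and are invariant under $p\mapsto\alpha p+\beta$ with $\alpha>0$. To prove them we may therefore assume that $p_{max}=1$ and $p_{min}=-1$.

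Choose $x\in K$ with $p(x)=1$, and let $r$ be the curve of Lemma 1 for $s=mn$, so that $n\delta=\theta$. Since $p$ has *total* degree at most $n$, the function $f=p\circ r$ is a trigonometric polynomial of degree at most $n$. Moreover, $|f|\le1$ and $f(0)=1$. By Proposition 1,

$$\tilde p_{max}\ge p(r(\delta))\ge\cos\theta\ .$$

The same argument for $-p$ gives $\tilde p_{min}\le-\cos\theta$. Thus

$$E\le1-\cos\theta=\varepsilon_m\cos\theta\le\frac{\varepsilon_m}{2}\,(\tilde p_{max}-\tilde p_{min})\ ,$$

which is (4).

Now let $p$ be arbitrary. Since $p_{min}\le\tilde p_{min}\le\tilde p_{max}\le p_{max}$, (4) implies (5), and it gives (8) on substituting $\varepsilon_m=\gamma_m-1$. It also implies

$$E\le\varepsilon_m\,\|p\|_{X_{mn}}\ . \tag{9}$$

This yields (1), because $\|p\|_K\le\|p\|_{X_{mn}}+E$, and (6), because $\tilde p_{max}\le p_{max}$.

Finally, suppose that $\|p\|_{X_{mn}}=|\tilde p_{min}|$. If $\tilde p_{min}\le0$, then $|\tilde p_{min}|\le|p_{min}|$ and (9) gives (7). Otherwise $p$ is constant on the grid, and $E=0$ by (4). $\square$

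**Remark 3** Estimates (5)–(8) are formulas (10)–(13) of [13], with the same hypotheses and constants. For the enclosures (8), that paper refers to Gärtel [12] and omits the derivation. The first bound in (4) improves the constant in (5) by a factor greater than two. This gain comes from centering the range of $p$, and could also be drawn from (2).

As in [13], the inequality $\cos\theta\ge1-\sigma_m$, where $\sigma_m=\pi^2/(8m^2)$, gives

$$\varepsilon_m\le\frac{\sigma_m}{1-\sigma_m}<\frac2{m^2}\ .$$

By (9), for fixed $d$ and $0<\varepsilon<1$, an error of at most $\varepsilon\|p\|_K$ is then reached with $\mathcal O((n/\sqrt\varepsilon)^d)$ evaluations. An affine change of variables transfers Proposition 2 to any box. The proof also covers grids of Chebyshev zeros, by taking odd instead of even $j$ in Lemma 1.

We close by comparing the argument with the other routes to (1) that we know.

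The first is that of [13], through (2). To establish (2), one starts from the pointwise inequality

$$|\nabla p(x)\cdot v|\le n\sqrt{1-p(x)^2}\ \max_{1\le i\le d}\frac{|v_i|}{\sqrt{1-x_i^2}}\ ,$$

valid for $p\in\mathbb P_n^d$ with $\|p\|_K\le1$, $x$ interior to $K$ and $v\in\mathbb R^d$. It is obtained either by pluripotential theory [1], or by tangent ellipses together with the Bernstein–Szegő inequality [15]; see [7, §3]. One then integrates it along a suitable path and passes to the boundary by continuity.

The second route restricts $p(\cos u_1,\dots,\cos u_d)$ to the straight line, in the angular variables, that joins a maximizer to its nearest node. The coordinates then oscillate with different frequencies, and the restriction is in general not periodic. One therefore needs either a further approximation by rational directions, or the Bernstein–Szegő inequality for entire functions of exponential type, which is applied along lines in [11, §2].

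In (3) the amplitudes are adjusted instead of the frequencies, so that $p\circ r$ is an ordinary trigonometric polynomial of degree at most $n$. No metric, derivative estimate, integration or theory of entire functions is involved, and one count of zeros settles every dimension.
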